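\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathsf{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\expit}{expit}

\title{Identifiability from a Single Misclassified Exposure:\\
Dispensing with the Propensity Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many observational studies record a binary exposure only once, and with error. Adams, Ji, Wang and Saria (2019) showed that the distribution of a binary outcome given the true exposure is still identifiable if there are no false positives, the underreporting rate is constant, and the propensity model contains no two proportional members. In this paper we prove identifiability with no propensity model, with false positives, and with error rates that depend on the outcome. We use no instrument and no known link function. The only restriction on the outcome model is that the pairs of risks with and without exposure do not fill an open set, which is true of every regression model with an additive exposure effect and a monotone link. For analytic models we obtain necessary and sufficient conditions. When propensity and risk vary separately, outcome-dependent error is identifiable exactly when the odds ratio is not constant, and the direction of the effect is identifiable even when it is constant. We also treat error rates that are unknown functions of an unknown risk score. Finally, we give an estimator of the error rates that converges at least as fast as a given estimate of the observed distribution.
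\end{abstract}

\section{Introduction}
\label{sec:introduction}

When an exposure is recorded incorrectly, estimates of its effect are biased, and collecting more records does not remove the bias. Self-reported drug use during pregnancy is a typical case. Some users deny use, and a mother whose child is unwell may recall the pregnancy differently from a mother whose child is healthy. With validation data, these error rates could be measured. Without it, an analyst must either guess them or find assumptions under which the error-prone data determine them.

\citet{adams2019} took the second route. Their main theorem shows that one error-prone report can suffice, under three assumptions. The unexposed never report exposure. The underreporting rate depends on neither the outcome nor the covariates. Finally, the probability of exposure given the covariates, or \emph{propensity}, belongs to a known family in which no member is a rescaling of another. The last assumption is what identifies the error rate, and it concerns the functional form of a regression whose response is never observed. It holds for logistic regression, but fails once the logistic curve may level off below one.

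The main result of this paper, Theorem~\ref{thm:main}, needs no propensity model and allows both false positives and dependence of the errors on the outcome. It draws instead on a feature that standard outcome models share: the risk under exposure and the risk without exposure move together along a curve. The curve need not be known. We show that correcting the data with the wrong error rates spreads this curve over a region of the plane, so that the right rates can be recognized. Earlier results for a binary outcome need either a parametric form or a variable known to satisfy an exclusion restriction (Section~\ref{sec:related}). To our knowledge, this is the first point identification result that needs neither.

For analytic models we show that our conditions are also necessary (Corollary~\ref{cor:iff}). Under outcome-dependent error, a constant odds ratio turns out to be an exception, and we describe exactly what can be learned in that case (Section~\ref{sec:constant}). We then let the error rates depend on the covariates through an unknown score (Section~\ref{sec:score}). Last, we give an estimator and show that a small violation of the model causes a proportionally small error (Section~\ref{sec:estimation}).

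\section{Background}
\label{sec:background}

Let $Y\in\{0,1\}$ be an outcome, $A\in\{0,1\}$ an unobserved exposure, $\tilde A\in\{0,1\}$ its reported value, and $X$ a vector of covariates. Write $\pi(x)=p(A=1|x)$. This section recalls why $p(y|a,x)$ is hard to recover and how a propensity model helps. General accounts are given by \citet{carroll2006} and \citet{gustafson2003}.

\subsection{Misclassification bias}

At each $x$, the observed table $p(y,\tilde a|x)$ has three degrees of freedom, and so does the unobserved table $p(y,a|x)$. Nothing is left over for the error rates. In particular, any observed distribution can be explained by declaring $\tilde A=A$. Identifiability must therefore come from a restriction that links different values of $x$.

\subsection{Identification through the propensity model}

Suppose that there are no false positives and that exposed subjects deny exposure with a constant probability $\tau$. Then $p(\tilde A=1|x)=(1-\tau)\pi(x)$. Theorem~1 of \citet{adams2019} states that a model which is identifiable when $A$ is observed remains identifiable from $\tilde A$, provided that its propensity family contains no $\pi,\pi'$ with $\pi=\alpha\pi'$ for a constant $\alpha\in[0,1)$.

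This condition cannot be weakened as long as the outcome model is unrestricted. If $\pi=\alpha\pi'$ with $0<\alpha<1$, then data generated with propensity $\pi'$ and $\tau=1-\alpha$ are explained equally well by propensity $\pi$ and no error. Any result that drops the condition must therefore use the outcome model. Our aim is to use as little of it as we can.

\section{Model}
\label{sec:model}

Let the covariates range over a set $\X$. A \emph{model} $\M=(\pi,m_0,m_1,l,u)$ consists of a propensity $\pi:\X\to(0,1)$, two \emph{risks} $m_a(x)=p(Y=1|A=a,x)\in(0,1)$, and \emph{error rates} $l=(l_0,l_1)$ and $u=(u_0,u_1)$, where
\[
l_y=p(\tilde A=1|A=0,Y=y,x),\qquad u_y=p(\tilde A=1|A=1,Y=y,x).
\]
We require $0\le l_y<u_y\le1$, which fixes the labels of $A$. The error is \emph{one-sided} if $l_0=l_1=0$, and \emph{non-differential} if $l_0=l_1$ and $u_0=u_1$. \citet{adams2019} assume both, with $u_y=1-\tau$. We assume neither unless we say so. The odds and the odds ratio are
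\[
o_a=\frac{m_a}{1-m_a},\qquad \psi=\frac{o_1}{o_0}.
\]
Two models are \emph{equivalent} if they give the same $p(y,\tilde a|x)$ for every $x\in\X$. Primes always mark the quantities of a second model $\M'$. A model is \emph{identifiable} in a class if no other member of the class is equivalent to it.

\paragraph{Thin models:}
We call a model \emph{thin} if the set $\{(m_0(x),m_1(x)):x\in\X\}$ has empty interior in $\R^2$. We call it \emph{ordered} if
\[
\big(m_0(x)-m_0(x^*)\big)\big(m_1(x)-m_1(x^*)\big)\ge0\quad\text{for all }x,x^*\in\X.
\]
Ordered models are thin, since every disc contains two points that violate this inequality. They include all models
\begin{equation}
\label{eq:glm}
m_a(x)=F\big(g(x)+\theta_Aa\big)
\end{equation}
with an arbitrary function $g$ and an arbitrary non-decreasing $F$. A model is also thin if $m_1=H(m_0)$ for any function $H$, so the effect of exposure may vary with baseline risk in any way. We prove identifiability in the class of \emph{all} thin models. Thus $\pi$, $F$, $g$ and $H$ are all unknown.

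\paragraph{Free arcs:}
The true model must contain some variation in the propensity that is separate from variation in the risks. A \emph{free arc} of $\M$ is a continuous path $t\mapsto(m_0(t),m_1(t))$ on an open interval $J$, together with an open interval $I\subset(0,1)$, such that every triple
\[
\big(s,m_0(t),m_1(t)\big),\qquad (s,t)\in I\times J,
\]
equals $(\pi(x),m_0(x),m_1(x))$ for some $x\in\X$. Both intervals are non-empty but may be arbitrarily short. We say that $m_a$ \emph{moves} on the arc if $m_a(t)$ is constant on no open subinterval of $J$.

For example, take Equation~\ref{eq:glm} with $F$ continuous and strictly increasing. Suppose that $\pi$ and $g$ are continuously differentiable in the continuous covariates and have linearly independent gradients at one point. Then the range of $(\pi,g)$ contains a rectangle, so there is a free arc on which both risks move. Every covariate may affect the outcome, and $\pi$ need not come close to $0$ or $1$.

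\section{Identifiability}
\label{sec:identifiability}

We first list all the models equivalent to a given one, and then determine which of them are thin. The last two subsections treat constant odds ratios and covariate-dependent error.

\subsection{Known error rates}

Let $q_y(x)=p(\tilde A=1|Y=y,x)$. Call the rates $(l',u')$ \emph{feasible} if $0\le l'_y<q_y(x)<u'_y\le1$ for all $x$ and $y$. The next proposition is the classical matrix correction \citep{barron1977}, in the form that we need.

\begin{prop}
\label{prop:known}
Every model equivalent to $\M$ has feasible rates, and each feasible $(l',u')$ belongs to exactly one equivalent model $\M'$. It satisfies $p'(y,A=j|x)=\sum_ap(y,A=a|x)M_y(a,j)$, where
\begin{equation}
\label{eq:M}
M_y=\frac1{u'_y-l'_y}
\begin{pmatrix}u'_y-l_y&l_y-l'_y\\ u'_y-u_y&u_y-l'_y\end{pmatrix}
\end{equation}
has rows and columns indexed by $0,1$. The rows of $M_y$ sum to one, and its diagonal entries and determinant are positive.
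\end{prop}

\begin{proof}
A model $\M'$ is equivalent to $\M$ if and only if $p'(y|x)=p(y|x)$ and
\begin{equation}
\label{eq:q}
q_y(x)=l'_y+(u'_y-l'_y)\,p'(A=1|y,x).
\end{equation}
This has a solution $p'(A=1|y,x)\in(0,1)$ exactly when the rates are feasible, and the solution is unique. Equating the right side with the same expression for $\M$ gives Equation~\ref{eq:M}. The diagonal is positive because $l_y,l'_y<q_y(x)<u_y,u'_y$. The determinant is $(u_y-l_y)/(u'_y-l'_y)$.
\end{proof}

So it is enough to identify the four rates. Write $B=M_1$ and $N=M_0$, and let
\[
r=\frac{\pi(1-m_1)}{(1-\pi)(1-m_0)}
\]
be the true odds of exposure among subjects with $Y=0$. By Proposition~\ref{prop:known},
\begin{equation}
\label{eq:f}
o'_j=f_j:=\frac{o_0B_{0j}+r\,o_1B_{1j}}{N_{0j}+rN_{1j}},\qquad j=0,1,
\end{equation}
and the denominator is positive at every $x$. Define $k=(u'_0-l'_0)(u'_1-l'_1)$ and, for $z=(z_0,z_1)$,
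\[
W_\psi(z)=(z_1-l_1)(u_0-z_0)-\psi\,(u_1-z_1)(z_0-l_0).
\]
Differentiating Equation~\ref{eq:f} with $o_0$ and $o_1$ held fixed gives
\begin{equation}
\label{eq:df}
\frac{\partial f_0}{\partial r}=\frac{o_0\,W_\psi(u')}{k\,(N_{00}+rN_{10})^2},\qquad
\frac{\partial f_1}{\partial r}=\frac{o_0\,W_\psi(l')}{k\,(N_{01}+rN_{11})^2}.
\end{equation}

\subsection{Unknown error rates}
\label{sec:unknown}

Equation~\ref{eq:df} shows that wrong rates typically make the corrected risks depend on the propensity. This alone is no contradiction. The second model may have its own risk score and its own curve, and a change in the propensity might simply move the corrected risks along that curve. The main step is to rule this out.

\begin{prop}
\label{prop:key}
Let $\M$ have a free arc, and let $\M'$ be an equivalent thin model. If $m_1$ moves on the arc, then $W_{\psi(t)}(u')=0$ for all $t\in J$. If $m_0$ moves on the arc, then $W_{\psi(t)}(l')=0$ for all $t\in J$.
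\end{prop}

\begin{proof}
Along the arc, the change of variables $(s,t)\mapsto(r,t)$ is a homeomorphism from $(0,1)\times J$ onto $(0,\infty)\times J$. It maps $I\times J$ onto an open set $\Omega$. The functions $f_0(r,t)$ and $f_1(r,t)$ are continuous on $\Omega$, and every value of $(f_0,f_1)$ on $\Omega$ is a value of $(o'_0,o'_1)$. Since $\M'$ is thin, the image of $\Omega$ under $(f_0,f_1)$ has empty interior. On $\Omega$, the equations $v=f_0(r,t)$ and $w=f_1(r,t)$ read
\begin{align}
\label{eq:v}
(vN_{00}-o_0B_{00})+r\,(vN_{10}-o_1B_{10})&=0,\\
\label{eq:w}
(wN_{01}-o_0B_{01})+r\,(wN_{11}-o_1B_{11})&=0.
\end{align}
Suppose that $m_1$ moves and that $W_{\psi(t_0)}(u')\ne0$ for some $t_0$. We will show that $o_1(t)$ is constant near $t_0$, a contradiction.

\emph{Step 1: each $t$ near $t_0$ gives a graph.}
Choose $r_0$ with $(r_0,t_0)\in\Omega$, and put $v_0=f_0(r_0,t_0)$. The coefficient of $r$ in Equation~\ref{eq:v} is non-zero at $(v_0,t_0)$. Otherwise both brackets would vanish and $f_0(\cdot,t_0)$ would be constant, contrary to Equation~\ref{eq:df}. Hence Equation~\ref{eq:v} has a continuous solution $r=\rho(v,t)$, with $(\rho(v,t),t)\in\Omega$, on an open rectangle $V\times J_0$ around $(v_0,t_0)$. Put $T_t(v)=f_1(\rho(v,t),t)$. This is continuous in $(v,t)$, and each point $(v,T_t(v))$ lies in the image of $\Omega$.

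\emph{Step 2: the graphs coincide.}
Suppose that $T_{t_1}(v_1)<T_{t_2}(v_1)$ for some $v_1\in V$ and $t_1,t_2\in J_0$. Then there are $w_1<w_2$ such that $T_{t_1}(v)<w_1<w_2<T_{t_2}(v)$ for all $v$ in an open interval $V_1$ around $v_1$. By the intermediate value theorem in $t$, the image of $\Omega$ contains $V_1\times(w_1,w_2)$, which is impossible. So $T_t=T$ does not depend on $t\in J_0$.

\emph{Step 3: a common graph forces $o_1$ to be constant.}
First let $T$ be a constant $w$. The function $\rho(\cdot,t)$ is injective, so for each $t\in J_0$ Equation~\ref{eq:w} holds for infinitely many $r$. Thus $o_1(t)=wN_{11}/B_{11}$ on $J_0$.

Now let $T$ be non-constant. Eliminating $r$ from Equations~\ref{eq:v} and~\ref{eq:w} gives
\begin{equation}
\label{eq:curve}
(\det N)\,v\,T(v)=\alpha(t)\,v+\beta(t)\,T(v)-\gamma(t)\qquad\text{on }V\times J_0,
\end{equation}
where
\[
\alpha=o_1N_{00}B_{11}-o_0N_{10}B_{01},\qquad
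\beta=o_0B_{00}N_{11}-o_1B_{10}N_{01},\qquad
\gamma=o_0o_1\det B.
\]
If $T$ were affine, the left side of Equation~\ref{eq:curve} would have degree two in $v$ and the right side degree at most one. So $1$, $v$ and $T(v)$ are linearly independent on $V$. The left side does not involve $t$, and therefore $\alpha$, $\beta$ and $\gamma$ are constant on $J_0$. Multiplying the formula for $\alpha$ by $o_1$, we obtain
\[
N_{00}B_{11}\,o_1(t)^2-\alpha\,o_1(t)-\frac{\gamma\,N_{10}B_{01}}{\det B}=0.
\]
The leading coefficient is positive by Proposition~\ref{prop:known}. The continuous function $o_1$ thus takes at most two values on $J_0$, and so it is constant.

This proves the first claim. For the second, replace $(a,j,r)$ by $(1-a,1-j,1/r)$. This exchanges $f_0$ with $f_1$ and $o_0$ with $o_1$. It preserves the form of Equation~\ref{eq:f} and the positivity of the diagonals and determinants. The same argument then shows that $f_1$ is constant in $r$ when $m_0$ moves, and Equation~\ref{eq:df} gives $W_{\psi(t)}(l')=0$.
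\end{proof}

\begin{theorem}
\label{thm:main}
Let $\M$ have a free arc on which both risks move, and let $\M'$ be any equivalent thin model. Then $\M'=\M$ in each of the following cases:
\begin{enumerate}
\item[(a)] the odds ratio is not constant on the arc;
\item[(b)] both models are non-differential, and $m_0\ne m_1$ somewhere on the arc.
\end{enumerate}
If both models are one-sided, it is enough that $m_1$ moves.
\end{theorem}

\begin{proof}
In case (a), Proposition~\ref{prop:key} gives $W_\psi(u')=0$ for two values of $\psi$. Hence
\[
(u'_1-l_1)(u_0-u'_0)=0=(u_1-u'_1)(u'_0-l_0).
\]
Since $u'_y>l_y$, we get $u'=u$. In the same way, $W_\psi(l')=0$ for two values of $\psi$, and $l'_y<u_y$ gives $l'=l$.

In case (b), take a point of the arc where $\psi\ne1$. For scalar $z$ we have $W_\psi(z,z)=(1-\psi)(z-l_0)(u_0-z)$. So $l'_0$ and $u'_0$ both belong to $\{l_0,u_0\}$, and $l'_0<u'_0$ gives $(l',u')=(l,u)$.

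If both models are one-sided, then $l'=l$ already. The conclusion $u'=u$ uses only the first claim of Proposition~\ref{prop:key} and $u'_y>l_y$. In every case, Proposition~\ref{prop:known} now gives $\M'=\M$.
\end{proof}

In words, changing the propensity at fixed true risks moves the wrongly corrected odds along a piece of a hyperbola or a line. Changing the true risks displaces that piece, and together the two motions sweep out an area.

Case (b) covers the logistic outcome model fitted by \citet{adams2019}, with $\theta_A\ne0$, for every smooth propensity whose gradient is somewhere linearly independent of the outcome slopes. This includes the scaled logistic propensities $\alpha\expit(\phi^\top x)$ that their theorem excludes, whenever $\phi$ and the outcome slopes are linearly independent.

Case (a) covers Equation~\ref{eq:glm} with $\theta_A\ne0$ and a probit, complementary log-log, log or identity link. For each of these links, $\log\psi$ is an analytic and unbounded function of $g$ on its natural domain, so it is constant on no interval. The analyst does not need to know which link is correct.

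For analytic models, the conditions of Theorem~\ref{thm:main} cannot be improved. Let $(G_a)$ be the statement that $\nabla\pi$ and $\nabla m_a$ are linearly independent at some point.

\begin{corollary}
\label{cor:iff}
Let $\X\subset\R^d$ be open and connected. Let $\M$ be thin, with $\pi,m_0,m_1$ real analytic and bounded away from $0$ and $1$. Fix one of the four error classes below that contains $\M$. Then $\M$ is identifiable among the thin models of that class if and only if the listed conditions hold.
\begin{center}
\upshape
\begin{tabular}{lll}
\toprule
&One-sided&False positives allowed\\
\midrule
Non-differential&$(G_1)$, $\psi\not\equiv1$&$(G_0)$, $(G_1)$, $\psi\not\equiv1$\\
Differential error allowed&$(G_1)$, $\psi$ non-constant&$(G_0)$, $(G_1)$, $\psi$ non-constant\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The gradients of $m_0$ and $m_1$ are linearly dependent everywhere, since otherwise the range of $(m_0,m_1)$ would have an interior point. By analyticity, the independence in $(G_a)$ holds on a dense open set if it holds anywhere. Choose a point where it holds for each required $a$, and extend $(\pi,m_1)$ to a coordinate system on a small coordinate box around that point. There $\nabla m_0$ is a multiple of $\nabla m_1$, so $m_0=H(m_1)$ for a smooth $H$. Thus $t\mapsto(H(t),t)$ is a free arc on which $m_1$ moves. When $(G_0)$ is required, $H$ has non-zero derivative, so $m_0$ moves too. By analyticity again, the condition on $\psi$ holds on the box if it holds on $\X$. Theorem~\ref{thm:main} gives sufficiency. Necessity is proved in Appendix~\ref{app:necessity}.
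\end{proof}

\subsection{Constant odds ratio}
\label{sec:constant}

Corollary~\ref{cor:iff} singles out the logit link. With an additive effect on that scale, differential error is not identifiable from the outcome model alone. The remaining ambiguity can be described exactly, and it never affects the direction of the effect.

\begin{prop}
\label{prop:constant}
Let $\M$ have a constant odds ratio $\psi$ and a free arc on which both risks move. The equivalent thin models are exactly those whose rates are feasible and satisfy $W_\psi(l')=W_\psi(u')=0$. Each has the constant odds ratio
\[
\psi'=\psi\,\frac{(u_1-l'_1)(u'_0-l_0)}{(u_0-l'_0)(u'_1-l_1)},
\]
and $\operatorname{sign}(\psi'-1)=\operatorname{sign}(\psi-1)$.
\end{prop}

\begin{proof}
The two equations are necessary by Proposition~\ref{prop:key}. If they hold, then $f_0$ and $f_1$ are constant in $r$ by Equation~\ref{eq:df}. Comparing coefficients in Equation~\ref{eq:f} gives $o'_j=c_jo_0$, where $\psi^aB_{aj}=c_jN_{aj}$ for $a,j\in\{0,1\}$. In particular, $c_0=B_{00}/N_{00}$ and $c_1=\psi B_{11}/N_{11}$ are positive constants. So $\psi'=c_1/c_0$ has the stated value, and $\M'$ is thin. Summing over $j$ gives $\psi^a=c_0+(c_1-c_0)N_{a1}$. Therefore
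\[
\psi-1=(c_1-c_0)(N_{11}-N_{01})=(\psi'-1)\,c_0\det N,
\]
and $c_0\det N>0$.
\end{proof}

A parametric propensity removes this ambiguity, by the familiar device of identification at infinity. Suppose that $\X$ contains an open subset of $\R^d$, that $m_a(x)=\expit(\theta_0+\theta^\top x+\theta_Aa)$, and that $\pi$ is a logit, probit or complementary log-log regression with a non-zero slope vector. Then $q_y$ extends analytically, and hence uniquely, to $\R^d$. The odds of $A=1$ given $(y,x)$ are within a factor $e^{|\theta_A|}$ of $\pi/(1-\pi)$, so they approach both $0$ and $\infty$. By Equation~\ref{eq:q}, $l_y=\inf_{\R^d}q_y$ and $u_y=\sup_{\R^d}q_y$. All four rates are thus identifiable in this parametric class.

\subsection{Covariate-dependent error rates}
\label{sec:score}

Subjects at high risk may report differently from subjects at low risk. In this subsection only, the error is non-differential but may depend on $x$. We write $e_a(x)=p(\tilde A=1|A=a,y,x)$, with $0\le e_0(x)<e_1(x)\le1$, and we take $\X\subset\R^d$ open. A \emph{score model} is one in which $m_0,m_1,e_0,e_1$ are all functions of some continuous score $g:\X\to\R$. The score, the four functions and the propensity are unknown, and equivalent models may use different scores.

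\begin{theorem}
\label{thm:score}
Let $\M$ and $\M'$ be equivalent score models. Suppose that $\pi$ and $g$ are continuously differentiable near $x_0$, that their gradients at $x_0$ are linearly independent, and that $m_0(x_0)\ne m_1(x_0)$. Suppose also that one of the following holds:
\begin{enumerate}
\item[(a)] no non-zero polynomial $b$ of degree at most two in each variable satisfies $b(m_0,e_0)=b(m_1,e_1)=0$ throughout a neighborhood of $x_0$;
\item[(b)] $e_0=e'_0=0$, and $m_1$ is constant on no neighborhood of $x_0$.
\end{enumerate}
Then the two models have the same values of $\pi,m_0,m_1,e_0,e_1$ at $x_0$.
\end{theorem}

\begin{proof}
Let $R(m,e)=(1-m,m)^\top(1-e,e)$, and let $R_a(t)$ be the value of $R(m_a,e_a)$ when $g=t$. The observed $2\times2$ table at $x$ is $(1-\pi)R_0(g)+\pi R_1(g)$. It lies on $\ell_{g(x)}$, where $\ell_t$ is the line through the distinct points $R_0(t)$ and $R_1(t)$. It also lies on the corresponding line $\ell'_{g'(x)}$ of $\M'$. A direct calculation gives
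\begin{equation}
\label{eq:det}
\det\big((1-s)R_0+sR_1\big)=s(1-s)(m_1-m_0)(e_1-e_0).
\end{equation}
Put $t_0=g(x_0)$. By the implicit function theorem, there is a continuous map $\xi$ from an open rectangle $I\times J$ into $\X$ with $(\pi,g)(\xi(s,t))=(s,t)$ and $\xi(\pi(x_0),t_0)=x_0$.

We claim that $g'(\xi(s,t_0))$ is constant in $s$. If not, there are $s_1,s_2\in I$ and numbers $c_1,c_2,c_3$ such that
\[
g'(\xi(s_1,t))<c_1<c_2<c_3<g'(\xi(s_2,t))
\]
at $t=t_0$, and hence for all $t$ near $t_0$. For each such $t$, the function $g'(\xi(\cdot,t))$ takes the values $c_1,c_2,c_3$, necessarily at three distinct values of $s$.

In case (b), $m_1(x)=p(Y=1|\tilde A=1,x)=m'_1(x)$. So for every $t$ near $t_0$, the value of $m_1$ at $g=t$ equals the value of $m'_1$ at $g'=c_1$. This makes $m_1$ constant near $x_0$, a contradiction.

In case (a), note that the quadratic forms in the four entries of a table form a space of dimension ten, and that vanishing on a line imposes at most three linear conditions. Some non-zero form $Q$ therefore vanishes on $\ell'_{c_1}\cup\ell'_{c_2}\cup\ell'_{c_3}$. For $t$ near $t_0$, $Q$ has three distinct zeros on $\ell_t$, so it vanishes on $\ell_t$. Thus $b(m,e)=Q(R(m,e))$ vanishes at $(m_0,e_0)$ and $(m_1,e_1)$ throughout a neighborhood of $x_0$, and (a) forces $b=0$. The linear map $Q\mapsto b$ is onto the nine-dimensional space of polynomials of degree at most two in each variable, so its kernel is spanned by the determinant. But the determinant does not vanish on $\ell_{t_0}$, by Equation~\ref{eq:det}. This proves the claim.

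By the claim, $\ell'_{g'(x_0)}$ contains a segment of $\ell_{t_0}$, so the two lines are equal. By Equation~\ref{eq:det}, the only tables on this line with determinant zero are $R_0(t_0)$ and $R_1(t_0)$. They must be the tables $R(m'_a,e'_a)$ at $x_0$, and $e'_0<e'_1$ fixes their order. The position of the observed table on the line then gives $\pi'(x_0)=\pi(x_0)$.
\end{proof}

For example, let $m_1=\expit(g+\theta_A)$ and $e_1=\expit(\kappa g+c)$. Dividing $b(m_1,e_1)$ by $(1-m_1)^2(1-e_1)^2$ gives a non-trivial linear combination of the functions $\exp((i+\kappa j)g)$ with $0\le i,j\le2$. The exponents are distinct unless $\kappa\in\{0,\pm\frac12,\pm1,\pm2\}$, so (a) holds for every other $\kappa$.

Conditions (a) and (b) cannot both be dropped. If $e_a=m_a$ and $\Delta=m_1-m_0$, then the observed table depends only on $m_0+\pi\Delta$ and $\pi(1-\pi)\Delta^2$. Let these two numbers be the covariates, ranging near $(\frac12,\frac1{100})$. For each constant $\Delta\in[\frac14,\frac13]$, we can solve for $\pi<\frac12$ and $g=m_0$, and the resulting score models are all equivalent.

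Nor can the errors depend freely on both the score and the outcome. In that case the tables $R_a(t)$ need not have rank one. If $\sup\pi<1-\epsilon$, we may replace $R_1$ by $(1-\epsilon)R_1+\epsilon R_0$ and $\pi$ by $\pi/(1-\epsilon)$. The observed distribution is unchanged, while $m_1-m_0$ is multiplied by $1-\epsilon$.

\section{Estimation and near violations}
\label{sec:estimation}

We return to the model of Section~\ref{sec:model}. Having empty interior is a qualitative property, so one may ask whether Theorem~\ref{thm:main} survives sampling error. For ordered models it does. We choose the rates under which the two corrected risks come closest to ranking subjects in the same order. For $z\in[0,1]^2$, define
\begin{align*}
h_y(z,x)&=(1-z_y)\,p(y,\tilde A=1|x)-z_y\,p(y,\tilde A=0|x),\\
D(z;x,x^*)&=h_1(z,x)h_0(z,x^*)-h_0(z,x)h_1(z,x^*),\\
L(l',u')&=\sup_{x,x^*}\min\{D(l';x,x^*),-D(u';x,x^*)\}
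+\sup_{x,y}\max\{0,-h_y(l',x),h_y(u',x)\}.
\end{align*}
Both terms of $L$ are non-negative (take $x=x^*$ in the first). Given any conditional distribution $\hat p(y,\tilde a|x)$, define $\hat L$ in the same way, and let $(\hat l,\hat u)$ minimize it over $[0,1]^4$. Both $L$ and $\hat L$ are Lipschitz in the rates, so a minimizer exists.

\begin{theorem}
\label{thm:stable}
Let $\M$ be ordered. Suppose that it has a free arc on which $m_0(t)$ and $m_1(t)$ have positive derivatives and $\psi$ is not constant. Then there is a constant $C$, depending only on $\M$, such that for every $\hat p$,
\[
\|(\hat l,\hat u)-(l,u)\|\le C\epsilon,\qquad\text{where }
\epsilon=\sup_{x,y,\tilde a}|\hat p(y,\tilde a|x)-p(y,\tilde a|x)|.
\]
If $\M$ is non-differential and the minimum is taken over non-differential rates, it is enough that $\psi\not\equiv1$ on the arc.
\end{theorem}

\begin{proof}
Write $K=(l,u)$. We have $h_y(z,x)=p(y|x)(q_y(x)-z_y)$. For rates that are feasible at $x$ and $x^*$, Equation~\ref{eq:q} therefore gives
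\begin{equation}
\label{eq:D}
\begin{aligned}
D(l';x,x^*)&=k\,\pi'(x)\pi'(x^*)\,\big(m'_1(x)-m'_1(x^*)\big),\\
D(u';x,x^*)&=k\,(1-\pi'(x))(1-\pi'(x^*))\,\big(m'_0(x)-m'_0(x^*)\big).
\end{aligned}
\end{equation}

\emph{Step 1: $K$ is the only zero of $L$.}
Since $\M$ is ordered, $L(K)=0$. If $L(l',u')=0$, then $l'_y\le q_y\le u'_y$ everywhere. Restrict $\X$ to the points that realize the arc. There the inequalities are strict, because for fixed $t$ the function $q_y$ is strictly increasing in $s$ on the open interval $I$. So the rates are feasible for the restricted model. By Equation~\ref{eq:D} they define an ordered model, and Theorem~\ref{thm:main} gives $(l',u')=K$.

\emph{Step 2: $L(K')\ge c\|K'-K\|$ for some $c>0$ and all $K'$.}
Otherwise there are $K_n$ with $\eta_n=\|K_n-K\|>0$ and $L(K_n)/\eta_n\to0$. By Step 1 and compactness, $\eta_n\to0$. The matrices $B$ and $N$ of Equation~\ref{eq:M} then tend to the identity. Along a subsequence, their off-diagonal entries divided by $\eta_n$ converge to limits $\bar B_{10},\bar N_{10},\bar B_{01},\bar N_{01}$. These limits are not all zero, because up to sign the entries are the coordinates of $K_n-K$ divided by numbers tending to $u_y-l_y$. Put $\lambda_a(t)=\log o_a(t)$ and
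\[
\delta_0(t)=\psi(t)\bar B_{10}-\bar N_{10},\qquad
\delta_1(t)=\bar B_{01}/\psi(t)-\bar N_{01}.
\]
Let $\Omega$ be as in the proof of Proposition~\ref{prop:key}. On each compact subset of $\Omega$, the rates $K_n$ are feasible for large $n$, and Equation~\ref{eq:f} gives, uniformly,
\begin{align*}
\log f_0&=\lambda_0(t)+\log(B_{00}/N_{00})+\eta_n\,r\,\delta_0(t)+o(\eta_n),\\
\log f_1&=\lambda_1(t)+\log(B_{11}/N_{11})+\eta_n\,r^{-1}\delta_1(t)+o(\eta_n).
\end{align*}
Fix $\sigma\in\R$ and points $(r,t),(r^*,t)\in\Omega$ with $r\ne r^*$. Subtract the values at $(r^*,t)$ from those at $(r,t+\sigma\eta_n)$ and divide by $\eta_n$. The two differences converge to
\[
\sigma\dot\lambda_0(t)+(r-r^*)\,\delta_0(t)
\qquad\text{and}\qquad
\sigma\dot\lambda_1(t)+(1/r-1/r^*)\,\delta_1(t).
\]
If one limit were positive and the other negative, Equation~\ref{eq:D} would give $\liminf L(K_n)/\eta_n>0$. Both limits are strictly increasing affine functions of $\sigma$, so they must vanish at the same $\sigma$. That is,
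\[
rr^*\,\delta_0(t)/\dot\lambda_0(t)=-\delta_1(t)/\dot\lambda_1(t).
\]
Varying $r$ shows that $\delta_0(t)=\delta_1(t)=0$ for every $t$. Two different values of $\psi$ now force all four limits to be zero, a contradiction. In the non-differential case $\bar B=\bar N$, and one value $\psi\ne1$ does the same.

\emph{Step 3: comparison.}
We have $|\hat h_y-h_y|\le\epsilon$ and $|h_y|,|\hat h_y|\le1$. Hence $|\hat D-D|\le4\epsilon$ and $|\hat L-L|\le5\epsilon$. With $\hat K=(\hat l,\hat u)$,
\[
c\|\hat K-K\|\le L(\hat K)\le\hat L(\hat K)+5\epsilon\le\hat L(K)+5\epsilon\le10\epsilon.\qedhere
\]
\end{proof}

If $\hat p$ is a regression estimate, the error rates inherit its uniform rate of convergence. Uniformity is needed only on a set that carries the arc, since $\X$ may be replaced by such a set. Wherever $\hat p$ is accurate to $\epsilon$ and $\pi$ is bounded away from $0$ and $1$, solving Equation~\ref{eq:q} then recovers both risks to $O(\epsilon)$ as $\epsilon\to0$. The theorem is deterministic, so it also covers misspecification. If the population distribution is only within $\epsilon$ of that of $\M$, the recovered rates are within $C\epsilon$ of those of $\M$.

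\section{Related work}
\label{sec:related}

Two lines of work are closest to ours. The first obtains identifiability from a parametric model for the misclassified variable. It includes \citet{hausman1998}, who allow errors in both directions, the occupancy models of \citet{solymos2012}, and \citet{adams2019}. For a logistic model with constant error rates, \citet{duan2021} give necessary and sufficient conditions that also cover discrete covariates. They leave non-linear structure and differential error for future work. For one-sided error whose rate is itself logistic in the covariates, \citet{furmanczyk2023} and \citet{tomo2026} prove identifiability up to exchanging the two regressions. These identifiability results rely on a known link. Theorems~\ref{thm:main} and~\ref{thm:score} place no parametric form on any component.

The second line is nonparametric but relies on a designated variable. \citet{hui1980}, \citet{mahajan2006} and \citet{hu2008} use a variable known to shift the latent exposure while leaving the risks and error rates unchanged. \citet{lewbel2007} lets it shift the risks but not their difference, which identifies a constant risk difference under non-differential error when the effect is known to be constant on that scale. \citet{kasahara2022} split the exclusion restrictions between two variables. All of these assume non-differential error. Moving along a free arc at fixed $t$ plays the role of an instrument, and we owe that idea to this literature. The difference is that neither this direction nor the scale of the effect is known, and a competing model may choose others. Without an instrument, \citet{chen2008} assume that the regression error has zero third moment, which for a binary outcome forces both risks to be one half. For differential error, \citet{ura2018} obtains bounds from an instrument, and \citet{nguimkeu2019} use a parametric model with exclusion restrictions.

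Several of our ingredients come from other problems. Summarizing covariates by baseline risk is the idea of the prognostic score \citep{hansen2008}. Our ordering condition is the comonotonicity that \citet{deaner2025} use to extrapolate in regression discontinuity designs, and the criterion $L$ is in the spirit of rank estimation \citep{han1987}. The description of $2\times2$ tables by ruled quadrics goes back to \citet{fienberg1970}, and the fact that three lines lie on a quadric is classical.

\section{Discussion}
\label{sec:discussion}

We have shown that one error-prone report of an exposure can identify the outcome distribution without a propensity model, even with false positives and outcome-dependent reporting. It is enough that the two risks lie on a curve, that the propensity varies separately from them, and that the odds ratio is not constant. Under non-differential error, the last requirement reduces to the presence of an effect.

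Two limitations deserve emphasis. First, thinness is a real restriction. It fails when the risks with and without exposure depend on unrelated combinations of continuous covariates. A free arc also requires continuous covariates. In such settings the propensity-based results of \citet{adams2019} and \citet{duan2021} may apply when ours do not. When both approaches apply, they estimate the error rates from different features of the data, and comparing them gives a check on the assumptions.

Second, identifiability does not guarantee precision. The constant in Theorem~\ref{thm:stable} depends on the model, and we expect it to be large near the exceptions in Corollary~\ref{cor:iff}. We have not studied finite-sample performance, and we do not claim that the rate is optimal. Whether the error rates can be estimated at the parametric rate when $\pi$ and $g$ are nonparametric remains open, as does the extension to exposures with more than two levels.

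\appendix
\section{Proof of necessity in Corollary~\ref{cor:iff}}
\label{app:necessity}

For each way in which the listed conditions can fail, we construct a different equivalent thin model in the same error class.

\begin{proof}
Since $\pi,m_0,m_1$ are bounded away from $0$ and $1$, so is $p(A=1|y,x)$. By Equation~\ref{eq:q}, the rates remain feasible if we lower the $u_y$ or raise the $l_y$ by small amounts.

Suppose that a required condition $(G_a)$ fails and that $m_a$ is not constant. Then $\nabla m_a\ne0$ on a dense set. On that set $\nabla\pi$ is a multiple of $\nabla m_a$, and by thinness so is $\nabla m_{1-a}$. By continuity, the Jacobian of $(\pi,m_0,m_1)$ has rank at most one everywhere. Lower both $u_y$ by the same small amount. By Equation~\ref{eq:f}, $(m'_0,m'_1)$ is a smooth function of $(\pi,m_0,m_1)$, so its Jacobian also has rank at most one. By Sard's theorem, the critical values of a $C^\infty$ map into $\R^2$ have measure zero. Hence $\M'$ is thin.

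Suppose that $m_1$ is constant. Lower both $u_y$ by the same small amount and keep $l'=l$. Then $B_{01}=N_{01}=0$, so $o'_1=o_1B_{11}/N_{11}$ is constant and $\M'$ is thin. If false positives are allowed and $m_0$ is constant, raise both $l_y$ by the same small amount and keep $u'=u$. Then $o'_0=o_0B_{00}/N_{00}$ is constant, and again $\M'$ is thin.

Finally, suppose that $\psi$ is constant. For small $\epsilon>0$, take $l'=l$ and
\[
u'_1=l_1+\frac{u_1-l_1}{1+\epsilon},\qquad
u'_0=l_0+\frac{u_0-l_0}{1+\psi\epsilon}.
\]
Then $B_{10}=-\epsilon$, $N_{10}=-\psi\epsilon$ and $B_{01}=N_{01}=0$. Equation~\ref{eq:f} gives $o'_0=o_0$ and $o'_1=o_1(1+\epsilon)/(1+\psi\epsilon)$. So $\M'$ has a constant odds ratio and is thin. It is one-sided if $\M$ is, and it is non-differential if $\M$ is non-differential and $\psi\equiv1$.
\end{proof}

\end{document}
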